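# MONTE CARLO SAMPLE SIZE LIMITS FOR SOBOL' INDEX ESTIMATION WITH A JOINT METAMODEL REUSED ACROSS INPUT DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how large the Monte Carlo sample size $N$ can be before the error of a joint metamodel, trained on $n$ independent simulation runs, distorts the normal limit of a Sobol' index estimator. The mean and variance functions have Hölder smoothness $s$ in $p$ inputs. One metamodel must serve each product input density in a band around the uniform density. If $p\ge s(2s+1)$, the metamodel error can be made negligible for all indices, uniformly over these classes, if and only if $N=o(n^{2/(2+1/s-1/p)})$. Necessity holds for every metamodeling technique and sequential design. If also $s>1/2$, Latin hypercube training samples cannot attain this exponent. For a single index of order $d$, any $p$, and $s\ne p/2$, every $N=o(n)$ is possible if and only if $s\ge\max(d,p/2)$.

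## 1 INTRODUCTION

A joint metamodel approximates the mean and variance functions of a stochastic simulator, so that Sobol' indices can be computed without further runs (Marrel et al. 2012). Zhang et al. (2023), extending Janon et al. (2014), proved asymptotic normality of the resulting Monte Carlo (MC) estimators. For a centered limit, their theorem requires the error of the mean metamodel to have variance $o(N^{-1})$. For functions of smoothness $s$ in $p$ inputs, the minimax squared error from $n$ runs is of order $n^{-2s/(2s+p)}$, even with sequential designs (Stone 1982; Castro et al. 2005). This argument therefore stops at $N=o(n^{2s/(2s+p)})$. The risk bounds of Panin (2021) also pass through the $L^2$ error.

To ask how much better a metamodel can do, one must say what it is for. If only one index under one known input distribution matters, any direct estimate can be encoded in a two-parameter metamodel. However, input distributions are often uncertain and revised (Hart and Gremaud 2019), and an $L^2$ guarantee survives every bounded reweighting. We keep this feature: the metamodel is built first, and it must be accurate for each input density in a band. Bickel and Ritov (2003) studied the related question of when one function estimate gives root-$n$ estimates of many functionals. Derumigny and Schmidt-Hieber (2023) proved that small bias forces large variance, a principle that also drives our lower bound. Direct estimators of Sobol' indices attain the root-$n$ rate; see Zhang and Chen (2026) for a recent comparison. We know of no earlier work that determines the rate for a reused joint metamodel.

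In this paper, we prove a lower bound for all such metamodels and construct metamodels that match it when $p\ge s(2s+1)$, $p\le s$, or $p=1$. For Lipschitz functions of $p\ge3$ inputs, the exact range for serving all indices is
$$N=o\big(n^{2p/(3p-1)}\big),$$
whereas the $L^2$ condition gives $N=o(n^{2/(p+2)})$. The exponent thus stays above $2/3$ in every such dimension, but is less than one. A Latin hypercube training sample, as used by Zhang et al. (2023), cannot go beyond $N=o(n^{2/3})$. These are worst-case statements, in probability, and no smoothness is imposed on the input densities. Section 2 formulates the problem, Section 3 proves the bounds, and Section 4 compares the rates and states what remains open.

## 2 ESTIMATION WITH A REUSED JOINT METAMODEL

Let $[p]=\{1,\dots,p\}$. A run at $x\in[0,1]^p$ returns an output $\mathcal Y$ with mean $m(x)$ and variance $v(x)$. Different runs use independent noise. Fix $s>0$, $L\ge3$ and $\kappa\in(0,1)$, and put $J=\lceil s\rceil-1$. Let $\mathcal H$ be the set of functions whose partial derivatives of orders $0,\dots,J$ are bounded by $L$, and whose derivatives of order $J$ are $(s-J)$-Hölder with constant $L$.

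**Assumption 1** $m,v\in\mathcal H$, $v\ge1/L$, and $\mathbb E(\exp((\mathcal Y-m(x))^2/L)\mid X=x)\le2$ for all $x$.

**Assumption 2** The input density is $q(x)=\prod_jq_j(x_j)$, where each $q_j$ is a density with $|q_j-1|\le\kappa$.

Denote these classes of simulators and densities by $\mathcal F$ and $\mathcal Q$. Norms and integrals refer to Lebesgue measure. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $s,p,L,\kappa$, and $n$ is sufficiently large.

For $w\subset[p]$, define
$$B_w(f,g;q)=\mathbb E_q\big(\mathbb E_q(f\mid X_w)\,\mathbb E_q(g\mid X_w)\big),\qquad \Phi_w(f;q)=B_w(f,f;q).$$
We often omit $q$. Note that
$$B_w(f,g)=\int g\,q\,\mathbb E_q(f\mid X_w),\qquad |B_w(f,g)|\le C\|f\|_\infty\|g\|_1,\qquad 0\le\Phi_w(g)\le C\|g\|_2^2. \tag{1}$$
The Sobol' index of a nonempty $u\subset[p]$, where $u=[p]$ is allowed, is
$$S=S_q^u(m,v)=\frac{\Phi_u(m)-\Phi_\emptyset(m)}{\Phi_{[p]}(m)-\Phi_\emptyset(m)+\int vq}.$$

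**Procedures.** A *procedure* chooses $n$ design points, possibly at random and sequentially, and returns $\hat m\in L^2$ and a nonnegative $\hat v\in L^1$. It may know $\mathcal F$, $\mathcal Q$, $N$ and the indices of interest, but not $q$. Write $\widetilde S=S_q^u(\hat m,\hat v)$, with $0/0=0$. A sequence of procedures is *regular* if
$$|\hat m|\le2L,\qquad \frac1{2L}\le\hat v\le2L,\qquad \sup_{\mathcal F}\mathbb E\big(\|\hat m-m\|_2+\|\hat v-v\|_2\big)\to0. \tag{2}$$
Our constructions are regular. Our lower bounds do not assume regularity.

**The MC Estimator.** Draw $N$ independent pairs $(X,X')$, where $X\sim q$ and $X'$ keeps $X_u$ and resamples the other coordinates. With bars denoting sample averages, the first estimator of Zhang et al. (2023) takes the form
$$\widehat S_N=\frac{\overline{\hat m(X)\hat m(X')}-\overline{\hat m(X)}\;\overline{\hat m(X')}}{\overline{\hat m(X)^2}-\overline{\hat m(X)}^{\,2}+\overline{\hat v(X)}}.$$
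With $\mu=\int mq$, its nominal asymptotic variance is
$$\sigma^2=\frac{\operatorname{Var}_q\big((m(X)-\mu)(m(X')-\mu)-S\{(m(X)-\mu)^2+v(X)\}\big)}{(\operatorname{Var}_q\mathcal Y)^2}. \tag{3}$$

We call $N=N_n\to\infty$ *admissible* for a collection of indices if one sequence of procedures satisfies, for each index in the collection,
$$\sup_{\mathcal F}\sup_{q\in\mathcal Q}\mathbb P\big(\sqrt N\,|\widetilde S-S|>\delta\big)\to0\qquad\text{for all }\delta>0.$$
The following uniform form of Proposition 4 of Zhang et al. (2023) explains this definition.

**Proposition 1** Consider regular procedures and any sequence in $\mathcal F\times\mathcal Q$ along which $\sigma$ stays bounded away from zero. Given the training sample, the Kolmogorov distance between the law of $\sqrt N(\widehat S_N-S)/\sigma$ and $\mathcal N(\sqrt N(\widetilde S-S)/\sigma,1)$ tends to zero in probability.

*Proof.* Given the training sample, $\widehat S_N$ is a rational function of five averages of bounded i.i.d. variables. Its denominator is concave in these averages, so it is at least $1/(2L)$ on the segment joining them to their means. Taylor's formula gives $\sqrt N(\widehat S_N-\widetilde S)=N^{-1/2}\sum_lZ_l$ plus a remainder of mean absolute value $O(N^{-1/2})$. The $Z_l$ are i.i.d., centered and bounded by $C$. Their variance is (3) evaluated at $(\hat m,\hat v)$, which differs from $\sigma^2$ by at most $C(\|\hat m-m\|_2+\|\hat v-v\|_2)$. The Berry–Esseen theorem completes the proof. $\square$

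Thus, for regular procedures, the centered conditional normal limit holds exactly when $\sqrt N(\widetilde S-S)\to0$ in probability.

Not knowing $q$ at the design stage is harmless in itself. For a uniform pick-freeze pair sharing $X_w$, the variable $\mathcal Y\mathcal Y'q(X)q_{-w}(X'_{-w})$ is unbiased for $\Phi_w(m;q)$ and has bounded variance. Likewise, $\mathcal Y^2q(X)$ is unbiased for the second moment. Reweighting therefore estimates $S$ at rate $n^{-1/2}$ for each $q$. The slower rates below come from summarizing the runs by a pair $(\hat m,\hat v)$.

## 3 ASYMPTOTIC ANALYSIS

We first prove the lower bounds, then construct the metamodels, and finally combine the two. For $t>0$, define
$$\beta(t)=\frac{2}{2+(1/s-1/t)_+}.$$

### 3.1 Analysis of Arbitrary Joint Metamodels

The idea is that accurate indices force $\hat m$ to have small variance and yet to correlate with a fine oscillation of $m$. The runs carry too little information for both. The oscillation is a random rank-one tensor, as in the model of Richard and Montanari (2014).

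Relabel the inputs so that $u=[d]$. Set $(\ell,t)=(d,d)$ if $d\ge p/2$, and $(\ell,t)=(p,p/2)$ otherwise. Thus $t=\max(d,p/2)$.

Fix a smooth function $m_0(x_1)$ that vanishes for $x_1\le1/2$, has $\int m_0\neq0$, and obeys the bounds defining $\mathcal H$ with $1$ in place of $L$. Fix a smooth $\varphi$ supported in $(0,1)$ with $\int\varphi=0$ and $0<\|\varphi\|_\infty\le1$. For an integer $k$ and $\xi\in\{-1,1\}^{\ell\times k}$, put
$$\varphi_i(y)=\varphi(2ky-i+1),\qquad h_j=\sum_{i=1}^k\xi_{ji}\varphi_i,\qquad m_\xi(x)=m_0(x_1)+a\prod_{j=1}^\ell h_j(x_j),$$
where $a=c_0k^{-s}$. Each $h_j$ is supported in $[0,1/2]$, and $\nu=\int h_j^2=\frac12\int\varphi^2$. For a small constant $c_0$, the simulator with output law $\mathcal N(m_\xi(x),1)$ belongs to $\mathcal F$.

Let $\psi=\mathbf 1_{[0,1/2]}-\mathbf 1_{(1/2,1]}$ and $\eta=\kappa/6$. The *test densities* are
$$q_1=1+\tau(\psi+\zeta h_1),\qquad q_j=1+\eta\lambda_jh_j\ \ (2\le j\le\ell),\qquad q_j=1\ \ (j>\ell),$$
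with $\tau\in\{0,\eta,2\eta,3\eta\}$, $\zeta\in\{-1,0,1\}$ and $\lambda_j\in\{0,1\}$. There are at most $12\cdot2^{p-1}$ of them, and all lie in $\mathcal Q$. Define two vectors indexed by $\mathbf i\in[k]^\ell$:
$$\theta_{\mathbf i}=\int\hat m(x)\prod_{j\le\ell}\varphi_{i_j}(x_j)\,dx,\qquad \xi^\otimes_{\mathbf i}=\prod_{j\le\ell}\xi_{ji_j}.$$
The vector $\theta$ depends only on the output of the procedure. We write $|\theta|$ for its Euclidean norm.

**Proposition 2** There are $c_1,c_2>0$ such that, for large $k$, the following holds. If $|S_q^u(\hat m,\hat v)-S_q^u(m_\xi,1)|\le c_1a$ at every test density, then
$$\theta\ne0\qquad\text{and}\qquad|\langle\theta,\xi^\otimes\rangle|\ge c_2\,k^{(1-s/t)\ell/2}\,|\theta|. \tag{4}$$

*Proof.* Put $\epsilon=c_1a$, and take $k$ so large that $a^2\le\epsilon$. The implied constants below do not depend on $c_1\le1$. Write $S=A/(A+R)$, where
$$A=\Phi_u(m)-\Phi_\emptyset(m),\qquad R=\Phi_{[p]}(m)-\Phi_u(m)+\int vq=\min_g\int\big((m-g(x_u))^2+v\big)q.$$
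Define $\hat A$ and $\hat R$ in the same way from $(\hat m,\hat v)$.

At every test density, $A=\operatorname{Var}_{q_1}(m_0)+O(a)\asymp1$ and $R=1+O(a^2)$. Hence $S$ and $\widetilde S$ stay away from $0$ and $1$, and $\hat R>0$. Replacing $(\hat m,\hat v)$ by $(z\hat m,z^2\hat v)$ with $z>0$ changes neither the hypothesis nor (4). We may therefore assume $\hat R=1$ at the uniform density. The formula for $\hat R$ as a minimum then gives $\hat R\asymp1$ on $\mathcal Q$. Comparing the odds $\hat A/\hat R$ and $A/R$ yields
$$\hat A-\hat RA=O(\epsilon)\quad\text{at every test density.} \tag{5}$$

We next show that $\hat v$ cannot compensate for errors in $\hat m$. Fix $\lambda$ and $\zeta$, and let $\tau$ vary. Since $1\in u$, the function $\hat R=e_0+e_1\tau$ is affine, and $e_0=e_0(\lambda)\asymp1$ does not depend on $\zeta$. The functions $A$ and $\hat A$ are quadratic, with leading coefficients $-(b_0+\zeta b_1)^2$ and $-(\hat b_0+\zeta\hat b_1)^2$, where
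$$b_0=-\int m_0,\qquad b_1=a\nu\prod_{j=2}^\ell(\eta\nu\lambda_j),\qquad \hat b_0=\int\hat m\,\psi\prod_{j\ge2}q_j,\qquad \hat b_1=\int\hat m\,h_1\prod_{j\ge2}q_j.$$
By (5), the cubic $\hat A-\hat RA$ is $O(\epsilon)$ at four fixed points, so all its coefficients are $O(\epsilon)$. Its leading coefficient is $e_1(b_0+\zeta b_1)^2$. Thus $e_1=O(\epsilon)$, and
$$\text{every coefficient of the polynomial }\hat A-e_0A\text{ is }O(\epsilon). \tag{6}$$

In particular, $(\hat b_0+\zeta\hat b_1)^2=e_0(b_0+\zeta b_1)^2+O(\epsilon)$. Taking $\zeta=0$ gives $|\hat b_0|\asymp1$. Subtracting the cases $\zeta=\pm1$ gives $\hat b_0\hat b_1=e_0b_0b_1+O(\epsilon)$. Hence $|\hat b_1|\ge ca-C\epsilon$ when all $\lambda_j=1$, and $\hat b_1=O(\epsilon)$ for every other $\lambda$. By inclusion–exclusion,
$$\sum_\lambda(-1)^{\sum_j(1-\lambda_j)}\,\hat b_1(\lambda)=\eta^{\ell-1}\int\hat m\prod_{j\le\ell}h_j=\eta^{\ell-1}\langle\theta,\xi^\otimes\rangle.$$
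For small $c_1$, it follows that $|\langle\theta,\xi^\otimes\rangle|\ge ca$.

It remains to bound $|\theta|$. The functions $\prod_j\varphi_{i_j}$ are orthogonal, have mean zero and squared norm $(\nu/k)^\ell$, and are supported in $\{x_1\le1/2\}$.

If $(\ell,t)=(p,p/2)$, the variance of $\hat m$ under the uniform density is at most $\hat A+\hat R\le C$. Bessel's inequality gives $|\theta|^2\le Ck^{-p}$.

If $(\ell,t)=(d,d)$, evaluate (6) at $\lambda=0$, $\zeta=0$ and $\tau=1$. This corresponds to the uniform density on $\{x_1\le1/2\}$, under which $A\le a^2$. So the variance of $\int\hat m\,dx_{-u}$ on that set is $\hat A=O(a)$. Bessel's inequality gives $|\theta|^2\le Ck^{-d}a$.

In both cases $|\theta|^2\le Ck^{-\ell}a^{2-\ell/t}$, which proves (4). $\square$

Call a design *spread* if it is drawn before any run and has the following property for a fixed $C_0$. For every $K$ and every two coordinates, the expected number of ordered pairs of runs that project into the same cell of the regular $K\times K$ grid is at most $C_0(n+n^2/K^2)$. Uniform i.i.d. samples are spread. So are Latin hypercube samples, because two distinct points have joint density at most $2$ in each coordinate, independently across coordinates. Both remain spread with a bounded number of replications per point.

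**Theorem 1** Let $|u|=d\ge1$ and $t=\max(d,p/2)$.

1. Every procedure satisfies $\sup_{\mathcal F}\sup_{\mathcal Q}\mathbb P\big(|\widetilde S-S|>c\,n^{-\beta(t)/2}\big)\ge c$.
2. If $1/2\le s<t/2$, every procedure with a spread design satisfies $\sup_{\mathcal F}\sup_{\mathcal Q}\mathbb P\big(|\widetilde S-S|>c\,n^{-s/(2s+1)}\big)\ge c$, where $c$ also depends on $C_0$.

*Proof.* Consider two Gaussian simulators of unit variance whose means differ by at most $z$. By the chain rule, the Kullback–Leibler divergence between the training samples of any procedure is at most $nz^2/2$.

If $s\ge t$, take the means $m_0$ and $(1+n^{-1/2})m_0$, with $q$ uniform. Their indices differ by at least $cn^{-1/2}$. The total variation distance is at most $1/2$ by Pinsker's inequality. This proves part 1 in that case.

Now let $s<t$. Draw $\xi$ uniformly, and let $\mathbb P$ be the joint law of $\xi$ and the procedure run on $m_\xi$. Let $\mathbb P_0$ be the joint law when it is run on $m_0$. Under $\mathbb P_0$, the vector $\theta$ is independent of $\xi$. Let $G$ be the event (4).

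It suffices to show $\mathbb P(G)\le1/2$ with $a$ of the claimed order. Indeed, by Proposition 2, some test density then has error above $c_1a$ with probability at least $1/2$. Hence some $\xi$ and one of its test densities have such an error with probability at least $1/(12\cdot2^{p})$.

*Part 1.* Bonami's inequality states that a polynomial $Z$ of degree $\ell$ in independent uniform signs satisfies $\|Z\|_y\le(y-1)^{\ell/2}\|Z\|_2$ for $y\ge2$ (O'Donnell 2014, Theorem 9.21). Apply it, given $\theta$, to $Z=\langle\theta,\xi^\otimes\rangle/|\theta|$, which has $\|Z\|_2=1$. With $y=(c_2/e)^{2/\ell}k^{1-s/t}$, Markov's inequality gives $\mathbb P_0(G)\le e^{-y}$. By the data processing inequality,
$$y\,\mathbb P(G)-\log2\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le na^2/2.$$
Thus $\mathbb P(G)\le Cnk^{-(2s+1-s/t)}+o(1)$. Take $k=\lceil Mn^{1/(2s+1-s/t)}\rceil$ with $M$ a large constant. Then $\mathbb P(G)\le1/2$ and $a\asymp n^{-\beta(t)/2}$.

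*Part 2.* Here $\ell\ge2$. Take $k=\lceil Mn^{1/(2s+1)}\rceil$, so that $a\asymp n^{-s/(2s+1)}$. Let $n_{ij}$ count the runs with $(x_1,x_2)\in\operatorname{supp}\varphi_i\times\operatorname{supp}\varphi_j$. Since $4s\ge2s+1$,
$$\mathbb E\Big(a^4\sum n_{ij}^2\Big)\le C\big(nk^{-4s}+n^2k^{-4s-2}\big)\le CM^{-2}.$$
For large $M$, the event $a^4\sum n_{ij}^2\le1/8$ has probability at least $3/4$. Condition on a design $(x^1,\dots,x^n)$ in this event and on the internal randomness of the procedure.

Let $\mathcal L_\xi$ be the likelihood ratio of $m_\xi$ to $m_0$, and let $\xi'$ be an independent copy of $\xi$. Integrating over the outputs gives $\mathbb E_0\mathcal L_\xi\mathcal L_{\xi'}=e^{Z}$, where
$$Z=a^2\sum_{l=1}^n\prod_{j\le\ell}\sum_{i\le k}\omega_{ji}\varphi_i(x^l_j)^2,\qquad\omega_{ji}=\xi_{ji}\xi'_{ji}.$$
Given the sign vectors $\omega_3,\dots,\omega_\ell$, we have $Z=\omega_1^\top\Gamma\omega_2$ with $|\Gamma_{ij}|\le a^2n_{ij}$. Hence $\operatorname{tr}\Gamma\Gamma^\top\le1/8$. Let $g$ be an independent standard Gaussian vector. Using $\cosh z\le e^{z^2/2}$ twice,
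$$\mathbb Ee^{2Z}\le\mathbb Ee^{2|\Gamma\omega_2|^2}=\mathbb Ee^{2g^\top\Gamma\omega_2}\le\mathbb Ee^{2|\Gamma^\top g|^2}=\det(I-4\Gamma\Gamma^\top)^{-1/2}\le\sqrt2.$$
Put $\bar\theta=\theta/|\theta|$, with $\bar\theta=0$ if $\theta=0$. Since $\mathbb E\langle\xi^\otimes,\xi'^\otimes\rangle^4\le(3k^2)^\ell$, the Cauchy–Schwarz inequality gives
$$\mathbb E\langle\bar\theta,\xi^\otimes\rangle^2=\mathbb E_0\big\langle\bar\theta\otimes\bar\theta,\ \mathbb E_\xi(\mathcal L_\xi\,\xi^\otimes\otimes\xi^\otimes)\big\rangle\le\Big(\mathbb E\big(\langle\xi^\otimes,\xi'^\otimes\rangle^2e^Z\big)\Big)^{1/2}\le Ck^{\ell/2}.$$
Markov's inequality, after removing the conditioning, yields $\mathbb P(G)\le1/4+Ck^{\ell(s/t-1/2)}\le1/2$. $\square$

In these examples $m$ converges uniformly to $m_0$, so $\sigma$ in (3) stays bounded away from zero. By Proposition 1, if $N\ge c\,n^{\beta(t)}$, the interval $\widehat S_N\pm1.96\,\sigma/\sqrt N$ from any regular procedure undercovers by a fixed margin somewhere in $\mathcal F\times\mathcal Q$.

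### 3.2 Analysis of a Joint Metamodel Built on Random Subgrids

Let $p\ge2$. In this subsection, put
$$t=\max\{p,\ s(2s+1)\},\qquad\gamma=1/s-1/t,\qquad r=n^{-1/(2+\gamma)}=n^{-\beta(t)/2}.$$
Then $t>2s$, and
$$\gamma>1/t,\qquad2s\gamma>1,\qquad(2s+1)\gamma\ge2. \tag{7}$$

We learn the fine detail of the simulator only on a random product of subsets of the axes, and magnify it there to stand for the rest. Sampling a subarray to approximate multilinear forms is an idea from Frieze and Kannan (1999) and Alon et al. (2003). We apply it at each resolution and divide the runs among resolutions, as in multilevel MC (Giles 2008).

Let $K_i$ be the orthogonal projection onto the functions that are polynomials of degree at most $J$ in each variable on every dyadic cube of side $2^{-i}$. Put $\Delta_i=K_{i+1}-K_i$. Taylor's formula gives $\|f-K_if\|_\infty\le C2^{-is}$ for $f\in\mathcal H$. For $P=K_i$ or $P=\Delta_i$, the local Legendre expansion gives
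$$Pf(x)=\mathbb E\big(\pi_P(x,U)f(U)\big),\qquad|\pi_P|\le C, \tag{8}$$
where $U$ is uniform on the level-$i$ cube containing $x$.

Choose integers with $2^{i_0}\asymp r^{-\gamma}=nr^2$ and $2^{i_1}\asymp r^{-1/s}$. Put $i_*=i_1-i_0$, so that $2^{i_*}\asymp r^{-1/t}$. For $i_0\le i<i_1$, set
$$\alpha_i=\min(i-i_0+1,\ i_1-i),\qquad k_i=\lceil2^{i_0}\alpha_i^{-6}\rceil.$$
Since $\alpha_i=O(\log n)$ and $\gamma>1/t$, we have $k_i\asymp2^{i_0}\alpha_i^{-6}$ and $2^{i_*}\le k_i\le2^{i_0}$.

Independently for each level $i$ and each coordinate, select $k_i$ of the $2^i$ dyadic intervals uniformly without replacement. Let $W_i$ be the uniform probability density on the product of the $p$ selected sets. Define
$$Df=\sum_{i=i_0}^{i_1-1}W_i\,\Delta_if,\qquad Tf=K_{i_0}f+Df.$$

**Proposition 3** For every realization of the subgrids and every $f\in\mathcal H$,
$$\|Df\|_1\le C2^{-i_0s},\qquad\|Df\|_2^2+\|Tf-f\|_2^2\le Cr. \tag{9}$$
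For nonrandom $f\in\mathcal H$ and nonrandom bounded $\phi$,
$$\mathbb E\Big|\int\phi\,(Tf-f)\Big|\le C\|\phi\|_\infty\,r. \tag{10}$$

*Proof.* The first bound follows from $\|W_i\|_1=1$ and $\|\Delta_if\|_\infty\le C2^{-is}$. Next,
$$\|W_i\|_2=(2^i/k_i)^{p/2}\le(2^{i-i_0}\alpha_i^6)^{t/2}.$$
Writing $l=i_1-i\ge\alpha_i$ and using $t>2s$, we obtain
$$\|Df\|_2\le C\,2^{-i_1s+i_*t/2}\sum_{l\ge1}2^{-l(t/2-s)}l^{3t}\le Cr^{1/2}.$$
Also, $\|K_{i_0}f-f\|_2^2\le Cr^{2s\gamma}\le Cr$. This proves (9).

Since $\mathbb EW_i(x)=1$, we have $\mathbb ETf=K_{i_1}f$. The integral in (10) therefore has mean $O(\|\phi\|_\infty r)$.

For bounded $F$, we have $\operatorname{Var}(\int W_iF)\le p\|F\|_\infty^2/k_i$. To see this, reveal the $p$ selections one at a time. Each martingale increment is the centered mean of a sample of size $k_i$, drawn without replacement from numbers bounded by $\|F\|_\infty$. As the levels are independent, the variance of the integral in (10) is at most
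$$C\|\phi\|_\infty^2\sum_i\frac{2^{-2is}}{k_i}\le C\|\phi\|_\infty^2\,2^{-i_0(2s+1)}\sum_{l\ge0}2^{-2sl}(l+1)^6\le C\|\phi\|_\infty^2r^2,$$
by (7). $\square$

The gain from replacing $f$ by $Tf$ is that the relevant functionals depend on $q$, up to $O(r)$, through only $O(nr^2)$ numbers. Define
$$\Lambda(f;q)=\int q\,Tf,\qquad\Psi_w(f;q)=\Phi_w(K_{i_0}f;q)+2B_w(K_{i_*}f,Df;q).$$
By (1) and (9), uniformly over $f\in\mathcal H$, $q\in\mathcal Q$ and the subgrids,
$$\Phi_w(Tf)-\Psi_w(f)=2B_w(K_{i_0}f-K_{i_*}f,Df)+\Phi_w(Df)=O(2^{-(i_*+i_0)s}+r)=O(r). \tag{11}$$

**Proposition 4** There are estimators $\hat\Lambda(q)$ and $\hat\Psi_w(q)$, $w\subset[p]$, based on at most $n/2$ runs at points drawn in advance, such that
$$\mathbb E\sup_{q\in\mathcal Q}|\hat\Lambda(q)-\Lambda(v;q)|+\sum_w\mathbb E\sup_{q\in\mathcal Q}|\hat\Psi_w(q)-\Psi_w(m;q)|\le Cr.$$

*Proof.* Condition on the subgrids, and consider one term of $\Psi_w(m;q)$:
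$$B_w(K_{i_*}m,W_i\Delta_im)=\iint(W_i\Delta_im)(x)\,(K_{i_*}m)(x_w,z)\,q(x)\,q_{-w}(z)\,dx\,dz. \tag{12}$$
Cut the $j$th axis at the dyadic points of level $i_*$, and at the endpoints and midpoints of its $k_i$ selected intervals. This produces at most $4k_i$ intervals. In each variable $x_j$ or $z_j$, the product of the first two factors in (12) is a piecewise polynomial of degree at most $2J$ on this partition.

Hence (12) is unchanged when each $q_j$ is replaced by its orthogonal projection $\bar q_j$ onto those piecewise polynomials. The function $\bar q_j$ lies in a space of dimension at most $Ck_i$. It satisfies $\|\bar q_j\|_\infty\le C$, because the sup-norm bound for polynomial projection on an interval does not depend on its length.

Draw $X\sim W_i$ and an independent uniform $Z$, and put $X'=(X_w,Z)$. Draw $U$ and $U'$ independently and uniformly from the level-$i$ cube of $X$ and the level-$i_*$ cube of $X'$. Run the simulator at $U$ and $U'$. By (8),
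$$\pi_{\Delta_i}(X,U)\,\pi_{K_{i_*}}(X',U')\,\mathcal Y\mathcal Y'\,\bar q(X)\,\bar q_{-w}(Z) \tag{13}$$
is unbiased for (12). As $q$ varies, the multipliers $\bar q(X)\bar q_{-w}(Z)$ have sup-norm $\delta$-covering number at most $(C/\delta)^{Ck_i}$. The class (13) is separable and has the envelope $F=C|\mathcal Y\mathcal Y'|$, with $\mathbb EF^2\le C$.

We use the maximal inequality of van der Vaart and Wellner (1996, Theorem 2.14.1). For an average of $n_i$ independent copies, it bounds the expected supremum of the absolute error by
$$C\Big(\frac{\mathbb EF^2}{n_i}\Big)^{1/2}\sup_Q\int_0^1\sqrt{1+\log\mathsf N_Q(\delta)}\,d\delta.$$
Here $Q$ ranges over finitely supported laws, and $\mathsf N_Q(\delta)$ is the $L^2(Q)$ covering number of the class at radius $\delta\|F\|_{L^2(Q)}$. In our case the bound is $C(k_i/n_i)^{1/2}$. With $n_i=\lfloor cn\alpha_i^{-2}\rfloor$, it is at most $Cr\alpha_i^{-2}$. Since $\sum_i\alpha_i^{-2}\le4$, these terms have total error $O(r)$ and use at most $8cn$ runs for each $w$.

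For $\Phi_w(K_{i_0}m)$, use the same construction with $W_i$ replaced by $1$, both operators equal to $K_{i_0}$, and the dyadic partition of level $i_0$. With $\lfloor cn\rfloor$ copies, the error is $O((2^{i_0}/n)^{1/2})=O(r)$.

For the terms of $\Lambda(v;q)$, make both runs at $U$ and replace (13) by $\pi_P(X,U)\,\bar q(X)\,(\mathcal Y-\mathcal Y')^2/2$, with $P=\Delta_i$ or $P=K_{i_0}$. The same bounds apply. A small $c$ keeps the total number of runs below $n/2$. $\square$

**Theorem 2** Let $p\ge2$ and $t=\max\{p,s(2s+1)\}$. There are regular procedures, with all design points drawn in advance, such that for every nonempty $u\subset[p]$,
$$\sup_{\mathcal F}\sup_{q\in\mathcal Q}\mathbb E|\widetilde S-S|\le C\,n^{-\beta(t)/2}.$$

*Proof.* Put $\rho=n^{-s/(2s+p)}\ge r$. Spend the remaining runs on $\lfloor n/4\rfloor$ uniform points, with two runs at each. Form the usual projection estimators $\bar m$ and $\bar v$ from the responses $\mathcal Y$ and $(\mathcal Y-\mathcal Y')^2/2$. At resolution $2^i\asymp n^{1/(2s+p)}$, their mean squared $L^2$ errors are $O(2^{-2is}+2^{ip}/n)=O(\rho^2)$.

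Let $\tilde m$ minimize
$$M(f)=\sum_w\sup_q|\Psi_w(f;q)-\hat\Psi_w(q)|+\frac r\rho\|f-\bar m\|_2$$
over a finite $n^{-1}$-net of $\mathcal H$ in the sup norm, contained in $\mathcal H$. On $\mathcal H$, the function $M$ is Lipschitz in that norm with constant $O(\log n)$. By Proposition 4,
$$\mathbb EM(\tilde m)\le\mathbb EM(m)+O(n^{-1}\log n)\le Cr.$$
Define $\tilde v$ in the same way from $\Lambda$, $\hat\Lambda$ and $\bar v$, using a net of $\{f\in\mathcal H:f\ge1/L\}$. The triangle inequality and (11) give, for all $w$,
$$\mathbb E\sup_q|\Phi_w(T\tilde m)-\Phi_w(Tm)|+\mathbb E\sup_q\Big|\int q\,(T\tilde v-Tv)\Big|\le Cr. \tag{14}$$
We also have $\mathbb E(\|\tilde m-m\|_2+\|\tilde v-v\|_2)\le C\rho$.

Let $\hat m$ be $T\tilde m$ truncated to $[-2L,2L]$, and let $\hat v$ be $T\tilde v$ truncated to $[1/(2L),2L]$. Truncation moves $T\tilde m$ toward $\tilde m$, and only where they differ by at least $L$. It moves $T\tilde v$ toward $\tilde v$, and only where they differ by at least $1/(2L)$. Since (9) holds for all of $\mathcal H$ simultaneously,
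$$\|\hat m-T\tilde m\|_1+\|\hat v-T\tilde v\|_1+\|\hat m-\tilde m\|_2^2+\|\hat v-\tilde v\|_2^2\le Cr. \tag{15}$$
In particular, (2) holds. Expanding around $\tilde m$ and using (1), (9) and (15), we get
$$\Phi_w(\hat m)-\Phi_w(T\tilde m)=2B_w(\tilde m,\hat m-T\tilde m)+\Phi_w(\hat m-\tilde m)-\Phi_w(T\tilde m-\tilde m)=O(r).$$

Now fix $q$. We have
$$\Phi_w(Tm)-\Phi_w(m)=2B_w(m,Tm-m)+\Phi_w(Tm-m).$$
This has mean absolute value $O(r)$, by (9) and by (10) with $\phi=q\,\mathbb E_q(m\mid X_w)$. Together with (14), these bounds yield $\mathbb E|\Phi_w(\hat m)-\Phi_w(m)|\le Cr$ for all $w$.

Likewise, (10), (14) and (15) give $\mathbb E|\int q(\hat v-v)|\le Cr$. The denominators of $S$ and $\widetilde S$ are at least $1/(2L)$, and the result follows. $\square$

### 3.3 Analysis of the Admissible Sample Sizes

For smooth simulators, a simpler construction suffices. In it, the variance metamodel absorbs the excess variance of an undersmoothed mean metamodel.

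**Proposition 5** Let $1\le d\le p$ and $\bar t=\max(2s,s+d)$, and suppose $p<\bar t$. There are regular procedures with $\sup_{\mathcal F}\sup_{\mathcal Q}\mathbb E|\widetilde S-S|\le Cn^{-s/\bar t}$ for all $u$ with $1\le|u|\le d$.

*Proof.* Take $n$ uniform i.i.d. points $X^l$, and put $k=2^i\asymp n^{1/\bar t}$ and $r=k^{-s}$. Let $(\chi_\iota)$ be the orthonormal piecewise Legendre basis of the range of $K_i$. Set
$$\hat m=\sum_\iota\Big(\frac1n\sum_l\mathcal Y_l\,\chi_\iota(X^l)\Big)\chi_\iota.$$
Define $\hat g$ in the same way from $\mathcal Y_l^2$. It estimates $g=m^2+v$, which also has smoothness $s$. Put $\hat v=\hat g-\hat m^2$.

For $|\phi|\le C$, the integrals $\int\phi(\hat m-m)$ and $\int\phi(\hat g-g)$ have bias $O(r)$ and variance at most $C\|K_i\phi\|_2^2/n\le Cr^2$. For $|w|\le d$, the tensor structure of $K_i$ shows that $\int\hat m\,q_{-w}\,dx_{-w}$ has variance at most $Ck^d/n\le Cr$ at each $x_w$. Hence $\mathbb E\Phi_w(\hat m-m)\le Cr$. Expanding around $m$ gives $\mathbb E|\Phi_w(\hat m)-\Phi_w(m)|\le Cr$. The denominator of $\widetilde S$ equals $\int\hat gq-\Phi_\emptyset(\hat m)$, so it too has mean absolute error $O(r)$.

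It remains to enforce (2). Each $\chi_\iota$ is bounded by $Ck^{p/2}$ and supported on one cube, and each cube carries a bounded number of them. Since $\mathcal Y^2$ is subexponential, Bernstein's inequality and a union bound give, for fixed $\delta>0$,
$$\mathbb P\big(\|\hat m-m\|_\infty+\|\hat g-g\|_\infty>\delta\big)\le Ck^p\exp(-c_\delta n/k^p)=O(n^{-1}).$$
The last step uses $p<\bar t$. Thus the pointwise bounds in (2) fail with probability $O(n^{-1})$. On that event, return $(0,1)$ instead. The resulting procedures are regular and have the stated risk. $\square$

**Theorem 3** Consider the classes of Assumptions 1 and 2.

1. Suppose $p\ge s(2s+1)$, or $p\le s$, or $p=1$. Then $N$ is admissible for the collection of all indices if and only if $N=o(n^{\beta(p)})$.
2. Suppose $|u|=d$ and $s\ne p/2$. Then every $N=o(n)$ is admissible for the index of $u$ if and only if $s\ge\max(d,p/2)$.

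In both parts, admissibility is achieved by regular procedures. For these, $\sqrt N(\widehat S_N-S)/\sigma$ converges in distribution to $\mathcal N(0,1)$ along every sequence in $\mathcal F\times\mathcal Q$ on which $\sigma$ stays bounded away from zero.

*Proof.* For part 1, suppose $N\ge\delta n^{\beta(p)}$ along a subsequence. Theorem 1 with $u=[p]$ then contradicts admissibility. Conversely, apply Markov's inequality to Theorem 2 when $p\ge\max\{2,s(2s+1)\}$. When $p\le s$ or $p=1$, apply it to Proposition 5 with $d=p$, whose rate then equals $n^{-\beta(p)/2}$.

For part 2, put $t=\max(d,p/2)$. If $s<t$, then $N=\lceil n^{\beta(t)}\rceil$ is $o(n)$ and is not admissible by Theorem 1. If $s\ge d$ and $s>p/2$, Proposition 5 gives the rate $n^{-1/2}$. The last assertion follows from Proposition 1. $\square$

## 4 COMPARISON OF RATES

Table 1 evaluates the exponents proved above. No simulation is involved.

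Table 1: The exponent $\beta$ in $N=o(n^\beta)$ when all indices are required.

| $s$ | $p$ | $L^2$ condition of Zhang et al. (2023) | Any metamodel on a Latin hypercube sample | Best metamodel and design |
|---|---|---|---|---|
| 1 | 3 | 0.400 | at most 0.667 | 0.750 |
| 1 | 10 | 0.167 | at most 0.667 | 0.690 |
| 2 | 10 | 0.286 | at most 0.800 | 0.833 |

Three questions remain open:

- For $p\ge2$ and $s<p<s(2s+1)$, we show only that the best exponent lies between $\max\{\beta(s(2s+1)),\,2s/(s+p)\}$ and $\beta(p)$.
- For a single index of low order, we do not determine the exponent in general when it is below one. For a first-order index of a Lipschitz simulator with $p\ge3$, it lies between $2p/(3p-1)$ and $2p/(3p-2)$.
- The fit in Theorem 2 uses an exhaustive search and known values of $s$ and $L$. We do not know whether a fast or adaptive fit attains the same rate.
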